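\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, left=1.5in, right=1.5in, top=1.4in, bottom=1.4in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}[1]{\mathbb{P}\left( #1 \right)}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}

\title[Tail bounds for sums of two-sided exponentials]{A short proof of tail bounds for sums of independent two-sided exponential random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Li and Tkocz's tail bounds for weighted sums of independent two-sided exponential random variables. The lower bound follows in one line from symmetry, and comes out stronger by a polynomial factor.
\end{abstract}

\maketitle

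\section{Introduction}

Upper bounds on tails of sums of independent random variables can often be read off from moment generating functions (see \cite{BLM}). Matching lower bounds with explicit constants tend to take more effort. This note concerns a case in which the lower bound is in fact the easier of the two.

For a sum $T$ of independent mean $1$ exponential random variables with positive weights, Janson \cite{Jan} proved that
\begin{equation}\label{eq:J}
\frac{1}{2e\beta}e^{-\beta(t-1)} \leq \p{T \geq t\E T} \leq \frac{1}{t}e^{-\beta(t-1-\log t)}, \qquad t \geq 1,
\end{equation}
where $\beta$ is the ratio of $\E T$ to the largest weight. Thus the largest weight alone dictates the exponential rate of decay. Li and Tkocz \cite{LT} found a counterpart of \eqref{eq:J} for the two-sided exponential (Laplace) distribution. We prove their result in the following stronger form.

\begin{theorem}\label{thm:main}
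Let $S = \sum_{i=1}^n a_iX_i$, where $a_1,\ldots,a_n > 0$ and $X_1,\ldots,X_n$ are independent, each with density $\frac12e^{-|x|}$ on $\R$. Put
\[
\sigma = \sqrt{\Var(S)} = \Big(2\sum_{i=1}^n a_i^2\Big)^{1/2}, \qquad \alpha = \frac{\sigma}{\max_{i \leq n} a_i}.
\]
Then for every $t > 0$,
\begin{equation}\label{eq:main}
\frac14\exp(-\alpha t) \leq \p{S > t\sigma} \leq \exp\left(-\frac{\alpha^2}{2}h\left(\frac{2t}{\alpha}\right)\right),
\end{equation}
where $h(u) = \sqrt{1+u^2}-1-\log\frac{1+\sqrt{1+u^2}}{2}$.
\end{theorem}

Theorem 1 of \cite{LT} is \eqref{eq:main} for $t > 1$, with $\frac{1}{57\sqrt{\alpha t}}$ in place of $\frac14$. Since $\alpha \geq \sqrt2$, this factor is less than $\frac{1}{57}$, so their theorem is contained in Theorem \ref{thm:main}.

Most of the proof in \cite{LT} is devoted to the lower bound. There $S$ is represented as a Gaussian mixture, and the cases $t \geq \alpha$ and $t \leq \alpha$ are treated separately, the first with \eqref{eq:J}, the second with a Paley--Zygmund type lemma, and both with an estimate of the Gaussian tail. We need none of these steps. It is enough to ask the heaviest summand to exceed the threshold by itself, and the rest of the sum to be nonnegative. This device is classical: it is the one behind L\'evy's inequalities (see \cite[Proposition 2.3]{LeT}). Our contribution is the observation that it already gives more than the lower bound of \cite{LT}. The upper bound is the Chernoff argument of \cite{LT}, which follows \cite{Jan}, and we include it in full.

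Section \ref{sec:proof} contains the entire proof and uses no result from the works cited. The remaining sections are supplements. Section \ref{sec:gen} carries the argument over to i.i.d.\ Gaussian mixtures, and Section \ref{sec:rem} raises the constant $\frac14$ in \eqref{eq:main} to the optimal $\frac12$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

After relabelling and rescaling the weights, we may assume that $a_1 = \max_{i \leq n} a_i = 1$. Then $\sigma = \alpha$ and $\sum a_i^2 = \alpha^2/2$.

\emph{The upper bound.} Put $u = 2t/\alpha$, $w = \sqrt{1+u^2}$ and $\theta = u/(1+w) \in (0,1)$. Since $u^2 = w^2-1$,
\begin{equation}\label{eq:theta}
\theta u + \log(1-\theta^2) = w - 1 + \log\frac{2}{1+w} = h(u).
\end{equation}
Bernoulli's inequality, $(1-x)^b \leq 1-bx$ for $x, b \in (0,1]$, gives
\begin{equation}\label{eq:mgf}
\E e^{\theta a_iX_i} = \frac{1}{1-\theta^2a_i^2} \leq (1-\theta^2)^{-a_i^2}.
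\end{equation}
Hence, by Markov's inequality, independence and \eqref{eq:theta},
\[
\p{S > \alpha t} \leq e^{-\theta\alpha t}(1-\theta^2)^{-\alpha^2/2} = \exp\left(-\frac{\alpha^2}{2}h(u)\right).
\]

\emph{The lower bound.} The random variable $R = S - X_1$ is symmetric, so $\p{R \geq 0} \geq \frac12$, and it is independent of $X_1$. Therefore
\begin{equation}\label{eq:low}
\p{S > \alpha t} \geq \p{X_1 > \alpha t}\p{R \geq 0} \geq \frac12e^{-\alpha t}\cdot\frac12.
\end{equation}
This proves the theorem.\hfill$\square$

\section{Generalisations}\label{sec:gen}

Apart from the evaluation of the two bounds, the proof used only symmetry and the comparison \eqref{eq:mgf}. Both are available for every Gaussian mixture, that is, for $\sqrt{Y}G$ with $Y \geq 0$ independent of a standard Gaussian $G$ (see \cite{ENT} for background).

\begin{theorem}\label{thm:mix}
Let $S = \sum_{i=1}^n a_iX_i$, where $a_1,\ldots,a_n > 0$ and $X_1,\ldots,X_n$ are independent copies of a Gaussian mixture $\sqrt{Y}G$. Put $a_* = \max_{i \leq n} a_i$ and $m = \sum_{i=1}^n a_i^2/a_*^2$. Then for every $v > 0$,
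\begin{equation}\label{eq:mix}
\frac12\p{X_1 > v} \leq \p{S > a_*v} \leq \exp\big(-mI(v/m)\big),
\end{equation}
where $I(u) = \sup_{\theta \geq 0}\big(\theta u - \log\E e^{\theta X_1}\big)$.
\end{theorem}

\subsection{Example}
Let $Y/2$ have the gamma distribution with shape $\gamma > 0$ and scale $1$. This is the extension indicated in \cite[Section 4.4]{LT}, and $\gamma = 1$ is the Laplace case. Here $\E e^{\theta X_1} = (1-\theta^2)^{-\gamma}$ for $0 \leq \theta < 1$, so \eqref{eq:theta} gives $I(u) \geq \gamma h(u/\gamma) = u + o(u)$ as $u \to \infty$. On the other hand, $\p{X_1 > v} \geq \p{Y > v}\p{G > \sqrt{v}} = e^{-v+o(v)}$. Thus, for fixed $\gamma$ and fixed weights, both sides of \eqref{eq:mix} are $e^{-v+o(v)}$ as $v \to \infty$.

\subsection{Proof of Theorem \ref{thm:mix}}
Assume again that $a_1 = a_* = 1$. Take $\theta \geq 0$ with $\E e^{\theta X_1} < \infty$. Conditioning on $Y$ and applying Jensen's inequality to the concave function $x \mapsto x^{a_i^2}$, we get
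\[
\E e^{\theta a_iX_i} = \E\Big[\big(e^{\theta^2Y/2}\big)^{a_i^2}\Big] \leq \big(\E e^{\theta^2Y/2}\big)^{a_i^2} = \big(\E e^{\theta X_1}\big)^{a_i^2}.
\]
Markov's inequality yields $\p{S > v} \leq e^{-\theta v}(\E e^{\theta X_1})^m$, and the infimum over $\theta$ is the right-hand side of \eqref{eq:mix}. As in \eqref{eq:low}, the left-hand side follows from $\p{S > v} \geq \p{X_1 > v}\p{S - X_1 \geq 0}$ and symmetry.\hfill$\square$

\section{Further remarks}\label{sec:rem}

\subsection{The optimal constant}
Under the assumptions of Theorem \ref{thm:main}, we in fact have
\begin{equation}\label{eq:sharp}
\p{S > t\sigma} \geq \frac12\exp(-\alpha t), \qquad t > 0,
\end{equation}
with equality when $n = 1$. To see this, keep the notation of Section \ref{sec:proof} and condition on $R$. Since $|x+\alpha t| \leq |x| + \alpha t$,
\[
\p{S > \alpha t} = \E\int_{-R}^\infty \frac12e^{-|x+\alpha t|}\,\dd x \geq e^{-\alpha t}\,\E\int_{-R}^\infty \frac12e^{-|x|}\,\dd x = e^{-\alpha t}\p{S > 0}.
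\]
Finally, $\p{S > 0} = \frac12$, because $S$ is symmetric and has a density.

\subsection{Related arguments}
The idea of shifting the heaviest summand, used for \eqref{eq:sharp}, comes from \cite[Lemma 2.5]{Jan}. It also appears in \cite[Lemma 5]{LT}, where it is applied to nonnegative summands. Inequality \eqref{eq:sharp} can alternatively be deduced from Anderson's inequality \cite{And}, by which a shift cannot increase the mass that a symmetric unimodal density gives to an interval centred at the origin.

\end{document}
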